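# Multi-Objective Generalized Linear Bandits via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. [2019] proved that their algorithm MOGLB-UCB has Pareto regret $\tilde O(d\sqrt T)$ over $T$ rounds in dimension $d$. They assume bounded arms, coefficients and rewards, and Lipschitz link functions whose slopes are bounded away from zero. We give a shorter proof of this theorem, with the same algorithm, assumptions and constants. The argument rests on one observation: the exponential of the scaled squared estimation error, divided by the determinant of the design matrix, is a supermartingale. Verifying this takes one expansion of a square and Hoeffding's lemma. Ville's inequality then gives the confidence sets, with a smaller radius than the original one. The proof needs no surrogate losses, self-normalized martingale bound, method of mixtures or peeling.

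## 1 Introduction

In a multi-objective bandit problem, each pull of an arm returns several rewards, and the learner is charged for the distance between that arm and the Pareto front [Drugan and Nowé, 2013]. Lu et al. [2019] considered arms in $\mathbb R^d$, with each reward following a generalized linear model (GLM). Their algorithm, MOGLB-UCB, estimates the coefficients by an online Newton step and plays an arm whose vector of upper confidence bounds is undominated. Their main theorem bounds its Pareto regret by $\tilde O(d\sqrt T)$ with high probability, under the boundedness and slope assumptions recalled in Section 3.2.

Most of the work lies in showing that the confidence ellipsoids contain the true coefficients. The original proof does this in five stages:

1. It shows that a surrogate loss is strongly convex along the played arm.
2. It identifies the minimizer of the expected loss.
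3. It sums an inequality for the Newton step over time.
4. It bounds the resulting martingale by a self-normalized inequality, whose square root must then be absorbed into a negative term.
5. It bounds the remaining sum by a log-determinant lemma.

We replace these stages by a calculation about one round. Let $\hat\theta_t$ be the estimate of a coefficient vector $\theta$, and let $Z_t$ be the design matrix. For an explicit constant $c$, we show that

$$M_t=\frac{\exp\big(c\,\|\hat\theta_t-\theta\|_{Z_t}^2\big)}{\det Z_t}$$

is a supermartingale. The growth of the determinant pays for the length of the Newton step, and the slope of the link pays for the noise. The confidence ellipsoid is then just the statement that $M_t$ never becomes large.

From the ellipsoids to the regret we use the usual optimism argument, as Lu et al. do. We add a few lines for the first round, in which the algorithm is not optimistic and their per-round bound can fail. Their theorem remains true as stated.

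## 2 Related Work

We discuss earlier analyses of the problem first, and then the sources of the ideas in our proof.

### 2.1 Parameterized and Multi-Objective Bandits

The combination of optimism with a determinant potential comes from linear bandits [Dani et al., 2008; Abbasi-Yadkori et al., 2011], and Filippi et al. [2010] introduced generalized linear bandits. Zhang et al. [2016] built confidence ellipsoids around the online Newton step of Hazan et al. [2007] for the logit model, using Bernstein's inequality and peeling. Jun et al. [2017] treated general links through an online-to-confidence-set conversion. The analysis of Lu et al. [2019] follows these two papers, and takes its concentration step from Abbasi-Yadkori et al. [2012, Corollary 8].

More recently, Zhang et al. [2025] combined Ville's inequality with a mix-loss analysis to obtain a better dependence on the minimal slope. Their result assumes self-concordance and concerns a different estimator, built from local Hessians.

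### 2.2 Exponential Supermartingales

Each ingredient of our argument has a precedent.

- Expanding the squared distance after a projected Newton step goes back to Hazan et al. [2007].
- Using the monotonicity of the link instead of a loss is the idea behind GLMtron [Kakade et al., 2011]. Foster and Rakhlin [2020, Appendix B.2] bound the prediction error of an online Newton variant of GLMtron with a fixed-parameter martingale inequality.
- An exponentiated quadratic form divided by a power of a determinant is what the method of mixtures produces [de la Peña et al., 2004; Abbasi-Yadkori et al., 2011]. For linear regression, Chen et al. [2026] derive self-normalized bounds from a deterministic regret bound and a fixed exponential supermartingale.
- Liu et al. [2023] analyze stochastic gradient methods directly through moment generating functions. Closest in form is the work of Chen et al. [2025] on strongly convex stochastic gradient descent. They exponentiate the weighted optimality gap, subtract a deterministic logarithm in the exponent, and apply Ville's inequality.

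Our potential is a counterpart of this last construction for the projected Newton step, with the random quantity $\log\det Z_t$ as the correction. We have not seen it used for this estimator before.

## 3 Multi-Objective Generalized Linear Bandits

This section recalls the model and algorithm of Lu et al. [2019] and states the results.

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $[n]=\{1,\dots,n\}$ and $\mathcal B_D=\{\theta:\|\theta\|\le D\}$. For a positive definite matrix $A$, let $\|x\|_A=\sqrt{x^\top Ax}$, and let $\Pi^A_{\mathcal B_D}$ be the projection onto $\mathcal B_D$ in this norm. Logarithms are natural.

### 3.2 Learning Model

**Problem Formulation.** In round $t$ the learner picks $x_t$ from an arm set $\mathcal X\subset\mathbb R^d$ and observes $y_t=(y_t^1,\dots,y_t^m)$. Let $\mathcal F_t$ be the $\sigma$-field generated by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. The only property of the GLM that we need is

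$$\mathbb E[y_t^i\mid\mathcal F_t]=\mu_i(\theta_i^\top x_t),\qquad i\in[m],$$

where the links $\mu_i$ are known and the vectors $\theta_i$ are unknown.

**Assumption 1.** $\|\theta_i\|\le D$ for every $i\in[m]$.

**Assumption 2.** $\|x\|\le1$ for every $x\in\mathcal X$.

**Assumption 3.** On $[-D,D]$, each $\mu_i$ is $L$-Lipschitz and satisfies $|\mu_i|\le U$. On $(-D,D)$, it is continuously differentiable with $\mu_i'\ge\kappa>0$.

**Assumption 4.** Almost surely, $|y_t^i|\le R$ for every objective and every round.

Throughout, $G=R+U$ and $\delta\in(0,1)$.

**Performance Metric.** For $u,v\in\mathbb R^m$, we say that $u$ *dominates* $v$ if $u\ne v$ and $u^i\ge v^i$ for all $i$. Let $\mu_x=(\mu_i(\theta_i^\top x))_{i\in[m]}$ be the mean reward of arm $x$.

**Definition 1 (Pareto gap and Pareto regret).** The gap of an arm $x$ is

$$\Delta x=\inf\{\epsilon\ge0:\ \text{no }\mu_{x'}\text{ with }x'\in\mathcal X\text{ dominates }\mu_x+\epsilon\mathbf 1\},$$

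and the Pareto regret is $PR(T)=\sum_{t=1}^T\Delta x_t$.

### 3.3 Algorithm

MOGLB-UCB takes a parameter $\lambda\ge\max(1,\kappa/2)$. It starts from $Z_1=\lambda I_d$, $\hat\theta_{1,i}=0$ and $\mathcal O_1=\mathcal X$. Round $t$ has three steps.

1. Draw $x_t$ uniformly from $\mathcal O_t$ and observe $y_t$.
2. Set $Z_{t+1}=Z_t+\frac\kappa2x_tx_t^\top$ and, for each $i\in[m]$,
$$\hat\theta_{t+1,i}=\Pi_{\mathcal B_D}^{Z_{t+1}}\Big[\hat\theta_{t,i}-\big(\mu_i(\hat\theta_{t,i}^\top x_t)-y_t^i\big)Z_{t+1}^{-1}x_t\Big].\tag{1}$$
3. Give each arm $x$ the index vector $\hat\mu_{t+1,x}$ with entries
$$\hat\mu_{t+1,x}^i=\hat\theta_{t+1,i}^\top x+\sqrt{\gamma_{t+1}}\,\|x\|_{Z_{t+1}^{-1}}.\tag{2}$$
Let $\mathcal O_{t+1}$ consist of the arms whose index vector is dominated by that of no other arm.

For $t\ge0$, the squared radius in (2) is

$$\gamma_{t+1}=\frac{16G^2}{\kappa}\log\Big(\frac m\delta\sqrt{1+4D^2t}\Big)+\lambda D^2+\frac{2G^2}{\kappa}\log\frac{\det Z_{t+1}}{\det Z_1}+\frac\kappa2.\tag{3}$$

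As in the original paper, the draw in Step 1 is taken to be well defined, which it is when $\mathcal X$ is finite, for example. Our proof uses only that $x_t\in\mathcal O_t$.

### 3.4 Theoretical Guarantees

The first result concerns the estimator alone.

**Theorem 1.** *Suppose Assumptions 1–4 hold, and let the arms be chosen by any rule based on the past. With probability at least $1-\delta$, the estimates (1) satisfy, for all $i\in[m]$ and all $t\ge1$ simultaneously,*

$$\|\hat\theta_{t,i}-\theta_i\|_{Z_t}^2\le\beta_t:=\lambda D^2+\frac{2G^2}{\kappa}\log\frac{m\det Z_t}{\delta\det Z_1}.$$

Comparing with (3) term by term gives $\beta_t\le\gamma_t$, so this implies Theorem 1 of Lu et al. [2019].

The matrix $Z_{t+1}/\lambda$ has trace at most $d+\kappa t/(2\lambda)$. The AM–GM inequality for its eigenvalues therefore gives the following standard estimate, which shows that $\beta_t$ and $\gamma_t$ grow at most logarithmically in $t$.

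**Corollary 1.** *Under Assumption 2, for all $t\ge0$,*

$$\log\frac{\det Z_{t+1}}{\det Z_1}\le d\log\Big(1+\frac{\kappa t}{2\lambda d}\Big).$$

The main theorem is the following.

**Theorem 2** (Lu et al. [2019, Theorem 2])**.** *Suppose Assumptions 1–4 hold and $\lambda\ge\max(1,\kappa/2)$. With probability at least $1-\delta$, MOGLB-UCB satisfies*

$$PR(T)\le4L\sqrt{\frac{dT}{\kappa}\log\Big(1+\frac{\kappa T}{2\lambda d}\Big)\gamma_{T+1}}.$$

**Remark.** The proof uses only that $\gamma_t$ is nondecreasing and at least $\beta_t$. Theorem 2 therefore also holds with $\beta$ in place of $\gamma$ in both the algorithm and the bound. This removes the factor $\sqrt{1+4D^2t}$ and the term $\kappa/2$ from (3), and divides the coefficient of $\log(m/\delta)$ by eight.

## 4 Analysis

We use four textbook facts, in which $A$ is a positive definite matrix.

- **Projection.** If $\theta\in\mathcal B_D$, then $\|\Pi^A_{\mathcal B_D}[v]-\theta\|_A\le\|v-\theta\|_A$ for all $v$.
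- **Rank-one update.** For real $b$, $\det(A+bxx^\top)=(1+b\|x\|_{A^{-1}}^2)\det A$.
- **Hoeffding's lemma** [Hoeffding, 1963]. If $\xi$ takes values in $[-1,1]$ and $s\in\mathbb R$, then $\mathbb E e^{-s\xi}\le e^{-s\mathbb E\xi+s^2/2}$.
- **Ville's inequality** [Ville, 1939]. If $(M_t)_{t\ge1}$ is a nonnegative supermartingale and $r>0$, then $\Pr(\exists t:M_t\ge r)\le\mathbb E M_1/r$.

### 4.1 Proof of Theorem 1

Fix an objective, drop its index, and write $w_t=\hat\theta_t-\theta$.

**Lemma 1.** *The following process is a supermartingale with respect to $(\mathcal F_t)$:*

$$M_t=\frac1{\det Z_t}\exp\Big(\frac{\kappa}{2G^2}\|w_t\|_{Z_t}^2\Big).$$

**Proof.** Each $M_t$ is bounded and $\mathcal F_t$-measurable. Put

$$\xi=\frac{\mu(\hat\theta_t^\top x_t)-y_t}{G},\qquad s=\frac{\kappa\,w_t^\top x_t}{G},\qquad q=\frac\kappa2\|x_t\|^2_{Z_{t+1}^{-1}}.$$

Then $|\xi|\le1$ and $s$ is $\mathcal F_t$-measurable. Drop the projection in (1) and expand the square:

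$$\begin{aligned}\|w_{t+1}\|_{Z_{t+1}}^2&\le\|w_t-G\xi Z_{t+1}^{-1}x_t\|_{Z_{t+1}}^2\\&=\|w_t\|_{Z_t}^2+\frac{2G^2}{\kappa}\Big(\frac{s^2}4-s\xi+\xi^2q\Big).\end{aligned}$$

The rank-one formula gives $\det Z_t=(1-q)\det Z_{t+1}\le e^{-q}\det Z_{t+1}$. Since $\xi^2q\le q$, we get

$$M_{t+1}\le M_t\,e^{s^2/4-s\xi}.$$

Both $\hat\theta_t^\top x_t$ and $\theta^\top x_t$ lie in $[-D,D]$, so $\mu'\ge\kappa$ gives

$$s\,\mathbb E[\xi\mid\mathcal F_t]=\frac{\kappa}{G^2}\,(w_t^\top x_t)\big(\mu(\hat\theta_t^\top x_t)-\mu(\theta^\top x_t)\big)\ge s^2.$$

By Hoeffding's lemma, $\mathbb E[M_{t+1}\mid\mathcal F_t]\le M_t\,e^{s^2/4-s^2+s^2/2}\le M_t$. $\square$

The value $M_1$ is deterministic. By Ville's inequality, with probability at least $1-\delta/m$ we have $M_t\le(m/\delta)M_1$ for all $t$. Taking logarithms and using $\|w_1\|_{Z_1}^2\le\lambda D^2$ gives $\|w_t\|_{Z_t}^2\le\beta_t$. A union bound over the $m$ objectives proves Theorem 1. $\square$

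### 4.2 Proof of Theorem 2

We work on the event of Theorem 1, and set

$$\rho=\frac{\kappa}{2\lambda},\qquad a_t=\frac\kappa2\|x_t\|_{Z_t^{-1}}^2,\qquad \Lambda=d\log\Big(1+\frac{\rho T}d\Big),\qquad K=\frac{8L^2\gamma_{T+1}}{\kappa}.$$

Since $Z_t\succeq\lambda I_d$ and $\lambda\ge\kappa/2$, we have $0\le a_t\le\rho\le1$.

**The gap in one round.** Suppose $r\ge0$, and for every arm $x$ some objective $j$ satisfies $\theta_j^\top(x-x_t)\le r$. As $\mu_j$ is increasing and $L$-Lipschitz, $\mu_x^j\le\mu_{x_t}^j+Lr$. So no $\mu_x$ dominates $\mu_{x_t}+\epsilon\mathbf 1$ when $\epsilon>Lr$, and hence $\Delta x_t\le Lr$.

Let $2\le t\le T$ and $x\in\mathcal X$. Since $x_t\in\mathcal O_t$, some $j$ has $\hat\mu_{t,x}^j\le\hat\mu_{t,x_t}^j$. By Theorem 1 and the Cauchy–Schwarz inequality,

$$\theta_j^\top x\le\hat\mu_{t,x}^j\le\hat\mu_{t,x_t}^j\le\theta_j^\top x_t+2\sqrt{\gamma_t}\,\|x_t\|_{Z_t^{-1}}.$$

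As $\gamma_t\le\gamma_{T+1}$, this gives $(\Delta x_t)^2\le Ka_t$.

In round 1 the arm is arbitrary, and that bound can fail: $x_1=0$ may have a positive gap. We take $r=D(1+\|x_1\|)$ instead. Using $\lambda D^2\le\gamma_{T+1}$ and $a_1=\rho\|x_1\|^2$, we get

$$(\Delta x_1)^2\le2L^2D^2(1+\|x_1\|^2)\le K\,\frac{\rho+a_1}2.$$

**Summing the gaps.** By the Cauchy–Schwarz inequality,

$$PR(T)^2\le KTS,\qquad\text{where }S=\frac{\rho+a_1}2+\sum_{t=2}^Ta_t.$$

The theorem states that $PR(T)^2\le2KT\Lambda$, so it suffices to show $S\le2\Lambda$.

For $a\in[0,1]$ we have $a\le\frac32\log(1+a)$ and $a\le\log(1+2a)$, because the right-hand sides are concave and both inequalities hold at the endpoints. The rank-one formula and Corollary 1 then give

$$\sum_{t=1}^Ta_t\le\frac32\sum_{t=1}^T\log(1+a_t)=\frac32\log\frac{\det Z_{T+1}}{\det Z_1}\le\frac32\Lambda.$$

Also $\Lambda\ge\log(1+\rho T)$ by Bernoulli's inequality. If $T\ge2$, then $\rho\le\log(1+2\rho)\le\Lambda$, so $S\le\frac12\Lambda+\frac32\Lambda=2\Lambda$. If $T=1$, then $S\le\rho\le\frac32\log(1+\rho)\le2\Lambda$. $\square$

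## 5 Conclusion and Future Work

Under the original assumptions, the confidence sets of MOGLB-UCB follow from a one-round supermartingale inequality, and the Pareto regret bound follows with its original constants. Our calculation relies on bounded rewards and on the global slope bound $\kappa$. It would be interesting to find an equally direct potential for estimators that use local curvature, such as that of Zhang et al. [2025].
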